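# A variable metric proximal algorithm with Conjugate Gradient complexity bounds for quadratic composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex quadratic with Hessian $A$ plus an arbitrary proper, lower semicontinuous convex term, and measure cost by the number of products with $A$. We propose a deterministic method that needs no spectral information. Each iteration takes two products and solves exactly one proximal subproblem, in a metric built from the earlier products. For positive definite $A$, the method obeys, up to an absolute constant, a Conjugate Gradient (CG) bound that accounts for a cluster of eigenvalues and for outliers on both sides of it. The bound is independent of the convex term. In high dimension, its worst-case order is optimal among deterministic methods. For every positive definite $A$, the method also needs only $O(K\log 2K)$ products, where $K$ is the number of iterations CG needs under the worst linear equality constraints.

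**Keywords** Forward–backward methods · Variable metric · Conjugate Gradient · Matrix–vector complexity

## 1 Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\qquad f_0(x)=\tfrac12\langle x,Ax\rangle+\langle c,x\rangle, \tag{1}$$

where $A$ is symmetric positive semidefinite and $f_1$ is convex, possibly nonsmooth and extended valued. It includes constrained, sparse and Total Variation regularized least squares, as well as the subproblems of proximal Newton methods.

Variable metric forward–backward methods address (1) by the iteration

$$y^{(k)}=\operatorname{prox}^{D_k}_{f_1}\big(x^{(k)}-D_k^{-1}\nabla f_0(x^{(k)})\big),\qquad x^{(k+1)}=x^{(k)}+\lambda_k(y^{(k)}-x^{(k)}). \tag{2}$$

Let $A$ have eigenvalues $0<\mu_1\le\dots\le\mu_n$, let $f^*=\min f$, and fix $\epsilon\in(0,1/2]$. We seek a point $x$ with

$$f(x)-f^*\le\epsilon\,\big(f(x^{(0)})-f^*\big). \tag{3}$$

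Inertial methods of FISTA type [3] find one in $O(\sqrt{\mu_n/\mu_1}\log(1/\epsilon))$ iterations. When $f_1=0$, the Conjugate Gradient (CG) method can be much faster, because it adapts to the distribution of the eigenvalues. For $0<a<b$, let $\nu(a,b)$ be the number of eigenvalues outside $[a,b]$, and set

$$\gamma(a)=\sum_{\mu_i<a}\log\frac a{\mu_i},\qquad R(a,b)=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\ \ge\ 2\sqrt{\frac ab},$$

$$N(A,\epsilon)=\inf_{0<a<b}\left\{1+\nu(a,b)+\frac{\gamma(a)+\log(1/\epsilon)}{R(a,b)}\right\}. \tag{4}$$

CG estimates of this type go back to [1], and they underlie its superlinear convergence [5, 18].

Bonettini, Prato and Rebegoldi [6] brought CG updating rules into a proximal heavy ball method, Phila, and observed large gains on imaging problems. They proved convergence without a rate and left a spectral explanation to future work. Their experiments raise a basic question: how much of the spectral adaptivity of CG can any method retain in the presence of $f_1$?

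**Contribution.** We construct an instance of (2), called Spica, which takes two products with $A$ per iteration.

- For every positive definite $A$ and every $f_1$, Spica attains (3) in $O(N(A,\epsilon))$ iterations, with an absolute constant (Theorem 8).
- We have $N(A,\epsilon)=O(K\log 2K)$, where $K$ is the worst-case iteration count of CG on restrictions of $f_0$ to affine subspaces (Theorem 13). Thus an arbitrary convex term costs Spica at most a logarithmic factor more than linear constraints cost CG.
- In high dimension, no deterministic method improves the order of the expression in (4) on the class of matrices with given $a,b,\nu,\gamma$ (Theorem 15). Moreover, non-negativity constraints alone destroy the benefit that CG draws from having only two distinct eigenvalues (Theorem 16).

Theorem 12 treats singular $A$ when $f$ has bounded level sets.

These results count products with $A$ only. The proximal subproblems are assumed to be solved exactly. They require no such products, but their cost and the storage grow with $k$. Our constants are large and not optimized.

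**Related work.** For general smooth, strongly convex $f_0$, Prox-ITEM [15] has the optimal distance bound among span-based methods. That bound depends only on the condition number. Extensions of CG to bound constraints include [9], whose rate also depends only on the condition number, and [16].

Randomized low-rank approximations have been used to remove large eigenvalues from composite problems [13, 19], and rates under eigenvalue decay are known for smooth problems [12]. Proximal quasi-Newton methods have superlinear bounds that depend on the dimension [17]. Recent matrix–vector lower bounds for linear systems are given in [8]. To our knowledge, no earlier method for (1) has a dimension-free bound that exploits both ends of the spectrum.

**Paper organization.** Section 2 collects the linear algebra we need. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 contains the comparison with CG and the lower bounds. Section 6 lists open questions.

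## 2 Preliminaries

### 2.1 Notations

We write $\|x\|_A^2=\langle x,Ax\rangle$, and $C$ denotes absolute constants. For a subspace $V$, the matrix $P_V$ is the orthogonal projector onto $V^\perp$.

If the columns of $Q$ form an orthonormal basis of $V$, then $Q^TAQ$ is a *compression* of $A$, and its eigenvalues are the *Ritz values* on $V$. The *median* Ritz value is the $\lceil\dim V/2\rceil$-th largest. By Cauchy interlacing, it is at most $b$ if fewer than $\dim V/2$ eigenvalues of $A$ exceed $b$. Likewise, it lies in $[a,b]$ if $\dim V>2\nu(a,b)$.

### 2.2 Schur complements and interpolation

**Definition 1** The Nyström approximation and the Schur complement of $A\succeq0$ with respect to $V$ are

$$A_V=AQ(Q^TAQ)^\dagger Q^TA,\qquad S_V=A-A_V.$$

Both matrices are positive semidefinite, and $S_V$ vanishes on $V$. For any $x$, a minimizer $p$ of $\|\cdot\|_A$ on $x+V$ satisfies

$$S_Vx=Ap\in V^\perp,\qquad \langle x,S_Vx\rangle=\|p\|_A^2. \tag{5}$$

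**Lemma 2** *Let $0\prec B\preceq I$ and $d(V)=\det(Q^TBQ)$, with $d(\{0\})=1$. If $V\subset V'$, then $\det B\le d(V')\le d(V)\le1$ and*

$$\|z\|_B^2\ge\frac{d(V')}{d(V)}\|P_Vz\|^2,\qquad\forall z\in V'.$$

*Proof* Compress $B$ to $V'$, and let $Z$ be the Schur complement of the block corresponding to $V$. On $V'\cap V^\perp$ we have $0\prec Z\preceq I$ and $\det Z=d(V')/d(V)$. Hence $\det Z\le1$, and every eigenvalue of $Z$ is at least $\det Z$. The displayed inequality follows from $\|z\|_B^2\ge\langle P_Vz,ZP_Vz\rangle$. Monotonicity of $d$ gives the other bounds. □

The next lemma is due to Greenbaum [10]. Given distinct positive nodes $\theta_1,\dots,\theta_p$, let $L_i$ be their Lagrange polynomials and put

$$\Lambda=\sum_{i=1}^p|L_i(0)|=\sum_{i=1}^p\prod_{j\ne i}\frac{\theta_j}{|\theta_j-\theta_i|}.$$

**Lemma 3** *Let $H=\operatorname{diag}(\theta_1,\dots,\theta_p)$. There is a vector $e$ with $\|e\|_H=1$ such that $\|\pi(H)e\|_H\ge1/\Lambda$ for all polynomials $\pi$ of degree less than $p$ with $\pi(0)=1$.*

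*Proof* Choose $\theta_ie_i^2=|L_i(0)|/\Lambda$. By the Cauchy–Schwarz inequality, $1=\sum_iL_i(0)\pi(\theta_i)\le\Lambda\|\pi(H)e\|_H$. □

We will use the Chebyshev nodes

$$t_r=a+(b-a)\sin^2\frac{\pi r}{2k},\qquad r=0,\dots,k. \tag{6}$$

They satisfy $t_r\ge\max\{a,\,br^2/k^2\}$. The values $L_r(0)$ alternate in sign, so interpolating the Chebyshev polynomial of degree $k$ gives $\Lambda=\cosh(kR(a,b))\le e^{kR(a,b)}$.

## 3 The algorithm

Spica (Subspace Proximal Iteration with Curvature Adaptation) is stated in Algorithm 1. It stores a subspace $V_k$ together with the action of $A$ on it.

At STEP 2, the metric $D_k$ agrees with $A$ on $V_k$. The unknown remainder $S_{V_k}$ is replaced by $\sigma_kP_{V_k}$. The proximal point is a minimizer of

$$h^{(k)}(y)=\langle\nabla f_0(x^{(k)}),y-x^{(k)}\rangle+\tfrac12\|y-x^{(k)}\|_{D_k}^2+f_1(y)-f_1(x^{(k)}). \tag{7}$$

The matrix $D_k-\sigma_kI$ has rank at most $4k$. Proximal calculus for metrics of this form is developed in [4].

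STEPS 3–4 extract the new direction and measure its curvature $s_k$. The line-search at STEP 5 can always be satisfied with $\lambda_k\in\{0,1\}$. STEP 6 updates $\sigma_k$ by a safeguarded rule of Barzilai–Borwein type [2], and STEP 1 occasionally resets its scale.

---

**Algorithm 1** Spica

INPUT: $x^{(0)}\in\operatorname{dom}(f_1)$ and $\sigma_{\min}\ge0$, with $\sigma_{\min}>0$ if $A$ is singular.

SET $V_0=\{0\}$, $\sigma_0=1$.

FOR $k=0,1,\dots$

- STEP 1. If $k\in\{1,2,4,8,\dots\}$, replace $\sigma_k$ by the larger of $\sigma_{\min}$ and the median Ritz value on $V_k$.
- STEP 2. Set $D_k=A_{V_k}+\sigma_kP_{V_k}$ and compute $y^{(k)}\in\operatorname{argmin}h^{(k)}$.
- STEP 3. Set $u^{(k)}=P_{V_k}(y^{(k)}-x^{(k)})$. If $u^{(k)}=0$, stop and return $y^{(k)}$.
- STEP 4. Set $w^{(k)}=S_{V_k}u^{(k)}$ and $s_k=\langle u^{(k)},w^{(k)}\rangle/\|u^{(k)}\|^2$.
- STEP 5. Choose $\lambda_k\in[0,1]$ so that $x^{(k+1)}=x^{(k)}+\lambda_k(y^{(k)}-x^{(k)})$ satisfies $f(x^{(k+1)})\le\min\{f(x^{(k)}),f(y^{(k)})\}$.
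- STEP 6. Set $V_{k+1}=V_k+\operatorname{span}\{u^{(k)},w^{(k)}\}$ and $\sigma_{k+1}=\min\{2\sigma_k,\max\{\sigma_k/2,\,s_k\}\}$.

END

---

Once $\nabla f_0(x^{(0)})$ is known, the only products needed are $Au^{(k)}$ and $Aw^{(k)}$. All other gradients and function differences follow by linearity.

**Remark 4** (Related work) Phila [6] adds a multiple of $x^{(k)}-x^{(k-1)}$ to the forward step. In Spica that vector lies in $V_k$, where the model is exact, so no inertial parameter has to be chosen.

Spica can also serve as an inner solver for Phila when $f_0$ is not quadratic. The subproblem there has the form (1), and criterion (10) of [6] is exactly (3) with $\epsilon=\tau/(2+\tau)$.

Two ideas in our analysis come from earlier work. Obtaining acceleration from orthogonal gradients goes back to Nemirovsky and Yudin [14]. Determinants as potentials are a standard tool for quasi-Newton methods [7].

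## 4 Convergence analysis

The following assumptions hold throughout this section.

- [A1] $f_1$ is proper, lower semicontinuous and convex.
- [A2] $A$ is symmetric positive semidefinite.
- [A3] $f$ has bounded level sets. This is automatic if $A\succ0$.

After a translation we may assume $x^{(0)}=0$. We abbreviate $P_k=P_{V_k}$ and $S_k=S_{V_k}$, and we drop the iteration index when it is clear.

**Lemma 5** *Algorithm 1 is well defined, $x^{(k)}\in V_k$, and a returned point minimizes $f$. At any iteration that does not stop, $u^{(k)}$ and $w^{(k)}$ belong to $V_{k+1}\cap V_k^\perp$, and*

$$w^{(k)}-\sigma_ku^{(k)}\in\partial f(y^{(k)}), \tag{8}$$

$$f(y^{(k)})+\big(\sigma_k-\tfrac{s_k}2\big)\|u^{(k)}\|^2\le f(z)+\sigma_k\langle u^{(k)},z\rangle,\qquad\forall z\in\mathbb R^n. \tag{9}$$

*Proof* Since $S_k\preceq\|A\|P_k$ and $\sigma_k>0$, there is $t\in(0,1]$ with $tA\preceq D_k$. Convexity of $f_1$ gives

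$$f(x^{(k)}+t(y-x^{(k)}))\le f(x^{(k)})+t\,h^{(k)}(y).$$

By [A3], the nonempty closed set $\{h^{(k)}\le0\}$ is bounded, so $y^{(k)}$ exists. The subspace inclusions follow by induction and from (5).

The function $\varphi=f-\frac12\langle\cdot,S_k\cdot\rangle$ is convex. It satisfies $\varphi\le f$, with equality on $V_k$. Moreover,

$$h^{(k)}=\varphi+\tfrac{\sigma_k}2\|P_k\cdot\|^2-f(x^{(k)}).$$

Hence $-\sigma u\in\partial\varphi(y)$, where $u=P_ky$. Adding $S_ky=S_ku$ gives (8), and shows that $y$ is optimal if $u=0$. Finally, (9) is the subgradient inequality for $\varphi$, because $\varphi(y)=f(y)-\frac s2\|u\|^2$ and $\langle u,y\rangle=\|u\|^2$. □

Thus the vectors $u^{(k)},w^{(k)}$ are orthogonal to those of every other iteration, and $\dim V_k\ge k$. If the algorithm stops, we set all later iterates equal to the returned point. The lemmas and propositions below concern iterations completed before any stop.

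Given $b>0$, call iteration $k$ *good* if $s_k\le\frac32\sigma_k$ and $\sigma_k\le4b$.

**Lemma 6** *If at least $m>0$ of the iterations $k,\dots,k'-1$ are good, then*

$$f(x^{(k')})-f(z)\le\frac{16b}{m^2}\|P_kz\|^2,\qquad\forall z\in\mathbb R^n.$$

*Proof* The sequence $\delta_l=f(x^{(l)})-f(z)$ is nonincreasing, and we may assume $\delta_{k'}>0$. For a good iteration $l$, put

$$G=\sigma_l\|u^{(l)}\|,\qquad\Delta=\frac{G^2}{16b},\qquad c_l=\frac{\langle u^{(l)},z\rangle}{\|u^{(l)}\|}.$$

Applying (9) at $x^{(l)}$ and at $z$ gives $\delta_{l+1}+\Delta\le\min\{\delta_l,\,Gc_l\}$. Therefore

$$\frac1{\delta_{l+1}}-\frac1{\delta_l}\ge\frac{\Delta}{(\delta_{l+1}+\Delta)^2}\ge\frac1{16b\,c_l^2}.$$

Sum over the good iterations and use the Cauchy–Schwarz inequality to get $1/\delta_{k'}\ge m^2/(16b\sum c_l^2)$. By Bessel's inequality in $V_k^\perp$, $\sum c_l^2\le\|P_kz\|^2$. □

The next lemma shows why $w^{(k)}$ is added to the subspace: a large eigenvalue, whatever its size, can spoil only a bounded number of iterations.

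**Lemma 7** *Suppose at most $j$ eigenvalues of $A$ exceed $b$, and let $M$ be a power of two. The number of good iterations among $M,\dots,2M-1$ is at least*

$$\tfrac13\Big(M-6j-2\big|\log_2(\sigma_M/2b)\big|\Big).$$

*Proof* Call an iteration *large* if $s_k>2b$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues above $b$. By (5), $w=Ap$ with $\|p\|_A^2=s\|u\|^2$. Also $\|w\|\ge s\|u\|$. At a large iteration, therefore,

$$\|(I-\Pi)w\|^2\le bs\|u\|^2\le\tfrac12\|w\|^2.$$

The normalized vectors $w^{(k)}$ are orthonormal and $\operatorname{tr}\Pi\le j$. So at most $2j$ iterations are large.

Let $\zeta_k=|\log_2(\sigma_k/2b)|$, taking $\sigma_{2M}$ before its reset. Every iteration raises $\zeta_k$ by at most $1$. An iteration that is neither good nor large falls into one of two cases:

- $\sigma_k>4b$, and then $\sigma_{k+1}=\sigma_k/2$;
- $s_k>\frac32\sigma_k$, and then $\frac32\sigma_k\le\sigma_{k+1}\le2b$.

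In both cases $\zeta_k$ drops by at least $1/2$. If $r$ iterations are good or large, we obtain $0\le\zeta_M+r-(M-r)/2$. Hence $r\ge(M-2\zeta_M)/3$, and at least $r-2j$ iterations are good. □

We can now state the main result.

**Theorem 8** *There is an absolute constant $C$ with the following property. Suppose [A1] holds, $A\succ0$, and Algorithm 1 is run with $\sigma_{\min}=0$. Then, for every $\epsilon\in(0,1/2]$,*

$$f(x^{(k)})-f^*\le\epsilon\,\big(f(x^{(0)})-f^*\big),\qquad\forall k\ge C\,N(A,\epsilon).$$

The difficulty lies in the small eigenvalues, which can make $f$ stagnate. We handle them with a merit function that also rewards the subspace for approaching their eigenvectors.

Assume the hypotheses of Theorem 8. Fix $0<a<b$, and write $\nu,\gamma,R$ for the quantities in (4). Let $B$ have the eigenvectors of $A$ and the eigenvalues $\min\{\mu_i/a,1\}$. Then $aB\preceq A$ and $\det B=e^{-\gamma}$. With $d$ as in Lemma 2, define

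$$\Phi_k=\sup_z\Big\{f(x^{(k)})-f(z)-\frac a2\|P_kz\|^2\Big\}\ge0,\qquad\Psi_k=d(V_k)^2\,\Phi_k. \tag{10}$$

**Proposition 9** *For every $k$,*

$$\Psi_k\le f(x^{(k)})-f^*\le2e^{3\gamma}\Psi_k. \tag{11}$$

*Moreover, the following hold for $k\le k'$.*

*(i) $\Psi_{k'}\le65\,\Psi_k$.*

*(ii) If at least $m>0$ of the iterations $k,\dots,k'-1$ are good, then $\Psi_{k'}\le\dfrac{2048\,b}{a\,m^2}\Psi_k$.*

*(iii) If $s_k\le\frac32\sigma_k$, then $\Psi_{k+1}\le256\,\dfrac{\|w^{(k)}-\sigma_ku^{(k)}\|}{a\|u^{(k)}\|}\,\Psi_k$.*

*Proof* For $z\in\operatorname{dom}(f_1)$, put $v=z-x^{(k)}$ and $\Gamma=f(x^{(k)})-f(z)$. Testing (10) at $x^{(k)}+tv$ and using convexity of $f_1$ gives

$$\Phi_k\ge t\Gamma+\frac{t(1-t)}2\|v\|_A^2-\frac{at^2}2\|P_kv\|^2,\qquad t\in[0,1]. \tag{12}$$

Take $z$ to be the minimizer and $t=\mu_1/(\mu_1+a)$. The last two terms then have a nonnegative sum, so

$$f(x^{(k)})-f^*\le(1+a/\mu_1)\Phi_k\le2e^\gamma\Phi_k.$$

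Together with $\Phi_k\le f(x^{(k)})-f^*$ and $e^{-\gamma}\le d(V_k)\le1$, this proves (11).

Let $\omega=d(V_{k'})/d(V_k)\le1$. We claim that

$$f(x^{(k)})-f(z)\ge\frac a2\|P_{k'}z\|^2\quad\Longrightarrow\quad\|P_kz\|^2\le\frac{128\,\Phi_k}{a\,\omega^2}. \tag{13}$$

Note that $P_kv=P_kz$ and $P_{k'}v=P_{k'}z$. Lemma 2, applied to $(I-P_{k'})v$, gives

$$\sqrt\omega\,\|(P_k-P_{k'})v\|\le\|v\|_B+\|P_{k'}v\|.$$

Under the hypothesis in (13), it follows that

$$a\omega\|P_kv\|^2\le2a\|v\|_B^2+3a\|P_{k'}v\|^2\le8\big(\Gamma+\tfrac14\|v\|_A^2\big).$$

For $t\le1/2$, inequality (12) now yields $\Phi_k\ge a\|P_kv\|^2(t\omega/8-t^2/2)$. The choice $t=\omega/8$ proves (13).

In the supremum defining $\Phi_{k'}$, it suffices to consider points $z$ that give a nonnegative value. Each such $z$ satisfies the hypothesis in (13). It remains to bound $f(x^{(k')})-f(z)$ for these points and multiply by $d(V_{k'})^2$.

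(i) By (10) and (13), this difference is at most $\Phi_k+\frac a2\|P_kz\|^2\le65\,\Phi_k/\omega^2$.

(ii) Combine Lemma 6 with (13).

(iii) Let $k'=k+1$ and $r=w-\sigma u\in V_k^\perp$. By (8),

$$f(x^{(k+1)})-f(z)\le\langle r,y-z\rangle\le\frac{\|r\|}{\|u\|}\,\|u\|\big(\|u\|+\|P_kz\|\big).$$

By (9), $f(y)\le f(x^{(k)})$. Since also $P_{k+1}y=0$, implication (13) applies to $y$ as well as to $z$. It bounds both $\|u\|$ and $\|P_kz\|$, which gives the claim. □

Part (ii) will suffice unless $[a,b]$ is very narrow. The next proposition covers that case.

**Proposition 10** *Suppose $\eta=1-a/b\le2^{-68}$, and let $M>2\nu$ be a power of two. Then*

$$f(x^{(2M)})-f^*\le2e^{3\gamma}\eta^{q/4}\big(f(x^{(0)})-f^*\big),\qquad q=\frac{M-5}3-4\nu-\frac{4\gamma}{\log(1/\eta)}.$$

*Proof* Put $\theta=2\sqrt\eta$ and $v^{(k)}=w^{(k)}-au^{(k)}$. Call an iteration *bad* if $\|v^{(k)}\|>\theta a\|u^{(k)}\|$. At such an iteration $\|w\|\le a\|u\|+\|v\|\le\|v\|/\sqrt\eta$. We first bound the number $J$ of bad iterations.

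Let $T=I-aA^{-1}$. By (5), $Tw^{(k)}\in v^{(k)}+V_k\subset V_{k+1}$. Let $X$ and $Y$ have as columns the normalized vectors $v^{(k)}$ and $w^{(k)}$ of the bad iterations. Both have orthonormal columns. The matrix $X^TTY$ is triangular, with diagonal entries $\|v^{(k)}\|/\|w^{(k)}\|\ge\sqrt\eta$.

Its determinant is at most the product of the $J$ largest singular values of $T$. The singular value $|1-a/\mu_i|$ is at most $\eta$ if $\mu_i\in[a,b]$, at most $1$ if $\mu_i>b$, and at most $a/\mu_i$ if $\mu_i<a$. Thus $\eta^{J/2}\le\eta^{J-\nu}e^\gamma$, that is,

$$J\le2\nu+\frac{2\gamma}{\log(1/\eta)}.$$

Now consider the iterations $M,\dots,2M-1$, and let $\zeta_k=|\log_2(\sigma_k/a)|$, again taking $\sigma_{2M}$ before its reset. Since $\sigma_M\in[a,b]$, we have $\zeta_M\le1$. Each iteration raises $\zeta_k$ by at most $1$.

At an iteration that is not bad, $|s_k-a|\le\theta a$, so $|\log_2(s_k/a)|\le1/4$. Then either $\sigma_{k+1}=s_k$, or $\sigma_k$ is doubled or halved towards $s_k$ and $\zeta_k$ drops by at least $1/2$. Counting as in Lemma 7, at least $(M-2)/3-J$ iterations are not bad and have $\sigma_{k+1}=s_k$.

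All but at most $J+1$ of these are followed, within the same range, by an iteration that is not bad. We have thus found at least $q$ iterations with

$$|\sigma_k-a|\le\theta a,\qquad\|w^{(k)}-au^{(k)}\|\le\theta a\|u^{(k)}\|.$$

Each of them has $s_k\le\frac32\sigma_k$. By Proposition 9(iii), it multiplies $\Psi$ by at most $1024\sqrt\eta$. By Proposition 9(i), the whole stretch preceding it multiplies $\Psi$ by at most $65$. Since $65\cdot1024\sqrt\eta\le\eta^{1/4}$, the claim follows from (11) and the monotonicity of $f(x^{(k)})$. □

*Proof of Theorem 8* Choose $a<b$ so that the expression in (4) has a value $N'\le2N(A,\epsilon)$. Let $M$ be the smallest power of two with $M\ge C_0N'$, where $C_0$ is a sufficiently large absolute constant. Then $M>2\nu$, so $\sigma_M\in[a,b]$. It suffices to show that $x^{(2M)}$ satisfies (3), and we may assume that the algorithm has not stopped earlier. Let $\eta=1-a/b$.

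Suppose first that $\eta>2^{-68}$. Since $R=2\operatorname{artanh}\sqrt{a/b}$, we have $\sqrt{b/a}\le C/R$. Also $|\log_2(\sigma_M/2b)|\le2\sqrt{b/a}$. Put

$$m=\lceil75\sqrt{b/a}\,\rceil,\qquad q=\lceil3\gamma+\log(2/\epsilon)\rceil.$$

Because $\log(1/\epsilon)\ge\log2$, we have $mq\le CN'$. For large $C_0$, Lemma 7 therefore provides at least $mq$ good iterations among $M,\dots,2M-1$. Split this range into $q$ consecutive blocks with at least $m$ good iterations each. Proposition 9(ii) gives $\Psi_{2M}\le e^{-q}\Psi_M$, and (11) gives (3).

Suppose now that $\eta\le2^{-68}$. Then $R\le\log(4/\eta)\le2\log(1/\eta)$. For large $C_0$, the exponent in Proposition 10 satisfies

$$q\ge\frac{4\,(3\gamma+\log(2/\epsilon))}{\log(1/\eta)},$$

and (3) follows again. □

**Remark 11** The following consequences hold for every $f_1$ satisfying [A1].

(a) Suppose $A\succeq\mu I$ and its $j$-th largest eigenvalue is at most $\mu+Lj^{-p}$, where $L\ge\mu>0$ and $p>0$. Take $a=\mu$ and $b=\mu+Lj^{-p}$ with $j=\lceil(L/\mu)^{1/(2+p)}\rceil$. Then $O((L/\mu)^{1/(2+p)}\log(1/\epsilon))$ products suffice, in place of $O(\sqrt{L/\mu}\log(1/\epsilon))$.

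(b) Suppose $0<\mu_1<a$ and all other eigenvalues lie in $[a,b]$. Then $O(\sqrt{b/a}\,\log(a/(\mu_1\epsilon)))$ products suffice. The dependence on $1/\mu_1$ is logarithmic rather than a square root.

(c) The five-point Laplacian on an $m\times m$ grid has norm at most $8$ and at most $tm^2$ eigenvalues below any $t>0$. Hence $\gamma(a)\le am^2$. If $\log(1/\epsilon)\le m^2$, the choice $a=\log(1/\epsilon)/m^2$ and $b=8$ gives $O(m\sqrt{\log(1/\epsilon)})$ products. The superlinear behaviour found for CG in [5] thus extends to obstacle problems.

We close this section with a bound that does not require $A\succ0$.

**Theorem 12** *Suppose [A1]–[A3] hold, let $x^*$ be a minimizer, and let $b\ge\sigma_{\min}>0$. If at most $j$ eigenvalues of $A$ exceed $b$, then*

$$f(x^{(k)})-f^*\le\frac{9216\,b\,\|x^{(0)}-x^*\|^2}{k^2},\qquad\forall k\ge48j+16\log_2\frac{2b}{\sigma_{\min}}.$$

*Proof* Choose a power of two $M\in(k/4,k/2]$. Since $M>2j$, we have $\sigma_M\in[\sigma_{\min},b]$. Unless the algorithm has stopped, Lemma 7 gives at least $M/6\ge k/24$ good iterations among $M,\dots,2M-1$. Apply Lemma 6 with $z=x^*$. □

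For instance, let the $j$-th largest eigenvalue be at most $Lj^{-p}$, with $L\ge\sigma_{\min}$. After $O(\log(2L/\sigma_{\min}))$ iterations, the error is at most $C_p(Lk^{-p}+\sigma_{\min})\|x^{(0)}-x^*\|^2/k^2$, where $C_p$ depends only on $p$.

## 5 Comparison with the Conjugate Gradient method

### 5.1 Linearly constrained quadratic problems

Restricting $f_0$ to an affine subspace gives a quadratic whose Hessian is a compression $H$ of $A$. Let $K(A,\epsilon)$ be the least number of CG iterations that guarantees (3) for all such restrictions and all starting points. Equivalently, it is the least $K$ such that, for every compression $H$ and every vector $e$, some polynomial $\pi$ of degree at most $K$ satisfies $\pi(0)=1$ and $\|\pi(H)e\|_H^2\le\epsilon\|e\|_H^2$.

**Theorem 13** *Let $A\succ0$, $\epsilon\in(0,1/2]$ and $K=K(A,\epsilon)$. Then $N(A,\epsilon)\le CK\log2K$. Hence, under the hypotheses of Theorem 8, Spica attains (3) with $O(K\log2K)$ products.*

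*Proof* Put $k=8K$. If $n\le7k$, take $a=\mu_1$ and let $b\downarrow a$ in (4) to get $N(A,\epsilon)\le1+7k$. So assume $n>7k$, and set $b=\mu_{n-3k}$.

Consider distinct nodes $\theta_l\in[\mu_l,b]$, $l=1,\dots,p$, with $k<p\le3k$. The plane spanned by the eigenvectors with indices $l$ and $n+1-l$ contains a unit vector with Rayleigh quotient $\theta_l$. Hence $\operatorname{diag}(\theta_l)$ is a compression of $A$. Applying the definition of $K$ eight times, and then Lemma 3, gives

$$\Lambda\ge\epsilon^{-4}. \tag{14}$$

We now choose $a$ and suitable nodes. Let $i_0$ be the largest $l\le n-3k$ with $\mu_l>bl^2/(4k^2)$, or $0$ if there is none. Then $i_0<2k$. Put $a=\mu_{2i_0+1}\le b$. At most $7k$ eigenvalues lie outside $[a,b]$. If $a=b$, shrinking the interval in (4) again gives $N(A,\epsilon)\le1+7k$. So assume $a<b$, and note that

$$i_0\le2k\sqrt{a/b}\le kR.$$

Let $i$ be the number of indices $l\le i_0$ with $\mu_l\le a/(2k)^5$. With $t_r$ from (6), define

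$$\theta_l=l^3\mu_l\quad(l\le i),\qquad\theta_{i+1+r}=t_r\quad(0\le r\le k).$$

These nodes are admissible. The first group is strictly increasing and satisfies $\mu_l\le\theta_l\le a/(4k^2)$. For $l=i+1+r$, there are two cases. If $l\le2i_0+1$, then $\mu_l\le a\le t_r$. Otherwise $r\ge l/2$, and $\mu_l\le bl^2/(4k^2)\le t_r$.

We next bound $\Lambda$. For $l\le i$, the Chebyshev nodes contribute to $|L_l(0)|$ a factor of at most $(1-1/(4k^2))^{-k-1}\le2$. The other nodes contribute at most

$$\prod_{j<l}\frac jl\ \prod_{j\ge1,\ j\ne l}\frac{j^2}{|j^2-l^2|}=2\,\frac{l!}{l^l}\le2^{2-l},$$

where we used Euler's product for the sine. So the first $i$ terms of $\Lambda$ sum to at most $8$. The remaining terms sum to at most

$$e^{kR}\prod_{l\le i}\frac{\theta_l}{a-\theta_l}\le e^{kR}\prod_{l\le i}\frac{(2k)^5\mu_l}a.$$

Since $\epsilon^{-4}-8\ge1/\epsilon$, inequality (14) gives

$$kR\ \ge\ \log\frac1\epsilon+\sum_{l\le i_0}\log\frac a{(2k)^5\mu_l}\ \ge\ \log\frac1\epsilon+\frac{\gamma(a)}2-5i_0\log2k.$$

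In the first inequality, the added terms with $i<l\le i_0$ are negative. In the second, we used that $\gamma(a)$ is a sum of at most $2i_0$ nonincreasing terms. As $i_0\le kR$, we conclude that $N(A,\epsilon)\le1+9k+10k\log2k$. □

### 5.2 Unconstrained quadratic problems

A *deterministic method with $k$ evaluations* receives $f_1$, $x^{(0)}$ and $\nabla f_0(x^{(0)})$. It adaptively requests products $Az_1,\dots,Az_{k-1}$ and returns a point $x^{(0)}+z_k$. Its other computations are unrestricted. The next lemma is the resisting oracle argument of [14].

**Lemma 14** *Take $p>k$ distinct positive nodes, $a>0$ and $n\ge p+k$. For every such method there is a problem with $f_1=0$, whose Hessian has these $p$ eigenvalues and $n-p$ further eigenvalues equal to $a$, on which the relative error in (3) is at least $\Lambda^{-2}$.*

*Proof* Take $H$ and $e$ from Lemma 3, and let $E_t=\operatorname{span}\{He,\dots,H^te\}$. For an isometry $U:\mathbb R^p\to\mathbb R^n$, set

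$$A=aI+U(H-aI)U^T,\qquad f(x)=\tfrac12\|x-Ue\|_A^2,\qquad x^{(0)}=0.$$

The initial gradient depends only on the restriction of $U$ to $E_1$. We define $U$ progressively, so that it is fixed only on $E_t$ when the method announces $z_t$. We then require $U(E_t^\perp)\perp z_t$ and extend $U$ to $E_{t+1}$, respecting all requirements so far. This is possible because $n\ge p+k$.

Now $U^Tz_t\in E_t$, so $Az_t$ is determined. At the end $U^Tz_k\in E_k$, and Lemma 3 gives

$$2f(z_k)\ge\|U^Tz_k-e\|_H^2\ge\Lambda^{-2}.$$

Since $2f(0)=1$ and $f^*=0$, the claim follows. □

**Theorem 15** *Let $0<a<b$, $\gamma\ge0$ and $\epsilon\in(0,1/2]$, and let $\nu\ge1$ and $n\ge2k+2$ be integers. Suppose a deterministic method with $k$ evaluations attains (3) on all problems in $\mathbb R^n$ with $f_1=0$, $A\succ0$, $\nu(a,b)\le\nu$ and $\gamma(a)\le\gamma$. Then*

$$16k\ge1+\nu+\frac{\gamma+\log(1/\epsilon)}{R(a,b)}.$$

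*Proof* By Lemma 14, every admissible set of $k+1$ or $k+2$ nodes has $\Lambda\ge\epsilon^{-1/2}\ge\sqrt2$. We use three such sets.

If $k<\nu$, the nodes $bs,bs^2,\dots,bs^{k+1}$ are admissible for $s>1$, and $\Lambda\to1$ as $s\to\infty$. Hence $k\ge\nu$.

The nodes (6) give $\log(1/\epsilon)\le2kR$.

Finally, suppose $\gamma\ge4$ and $kR\le\gamma/2$. Add the node $\theta=ae^{-\gamma}$ to (6). Comparison with an integral gives $\sum_r1/t_r\le1/a+k/\sqrt{ab}$. Hence $\sum_r\theta/t_r\le e^{-\gamma}(1+\gamma/4)<0.04$, and

$$\Lambda\le\frac1{1-0.04}+\frac{e^{-\gamma/2}}{1-e^{-\gamma}}<\sqrt2,$$

which is a contradiction. So either $\gamma\le2kR$, or $\gamma<4\le6\log(1/\epsilon)\le12kR$. Adding these estimates proves the claim. □

### 5.3 Non-negatively constrained quadratic problems

Theorem 13 compares Spica with CG on compressions of $A$. No comparison with CG on $A$ itself is possible. Indeed, CG terminates in two iterations when $A$ has two distinct eigenvalues, whereas constraints lead to the following bound.

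**Theorem 16** *Let $0<a<b$ and $n=4k+2$, and let $f_1$ be the indicator function of the non-negative orthant. For every deterministic method with $k$ evaluations, there is a problem whose Hessian has only the eigenvalues $a$ and $b$, and on which the relative error in (3) is at least $e^{-2kR(a,b)}$.*

*Proof* Take $H$, $e$ and $E_t$ as above for the nodes (6), with $E_0=\{0\}$. Put

$$T=\frac{(a+b)I-2H}{b-a},\qquad\Sigma=(I-T^2)^{1/2},\qquad\hat H=\frac{a+b}2I-\frac{b-a}2\begin{pmatrix}T&\Sigma\\ \Sigma&-T\end{pmatrix}.$$

The block matrix is the dilation of Halmos [11], and its square is $I$. So $\hat H$ has only the eigenvalues $a$ and $b$, and its leading block is $H$. The block matrix maps $(x,\Sigma y)$ to $(Tx+(I-T^2)y,\ \Sigma(x-Ty))$. Hence the spaces $\hat E_t=E_t\times\Sigma E_{t-1}$ satisfy $\hat H\hat E_t\subset\hat E_{t+1}$.

Let $U=\operatorname{diag}(U_1,U_2)$, where $U_1,U_2:\mathbb R^{k+1}\to\mathbb R^{2k+1}$ are isometries. With $\mathbf 1$ the vector of ones, set

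$$A=aI+U(\hat H-aI)U^T,\qquad x^{(0)}=(\|e\|\mathbf 1,\,0),\qquad\nabla f_0(x^{(0)})=(-U_1He,\ 2b\|e\|\mathbf 1).$$

Choose each block of $U$ progressively as in Lemma 14, now with the spaces $\hat E_t$. This ensures $U^Tz_k\in\hat E_k$.

The point $x^*=x^{(0)}+(U_1e,0)$ is feasible. The first block of $\nabla f_0(x^*)$ vanishes, and every entry of its second block is at least $b\|e\|$. Therefore $x^*$ is the solution, and $f(x^{(0)})-f^*=1/2$.

Let $x$ be the returned point, which we may assume feasible, and let $x_2\ge0$ be its second block. By Lemma 3 and the triangle inequality, $\|x-x^*\|_A\ge\Lambda^{-1}-\sqrt b\,\|x_2\|$. Since $\Lambda^{-1}\le1\le\sqrt b\,\|e\|$,

$$f(x)-f^*\ge\tfrac12\|x-x^*\|_A^2+b\|e\|\,\|x_2\|\ge\tfrac12\Lambda^{-2}\ge\tfrac12e^{-2kR(a,b)}.\qquad\square$$

## 6 Conclusions and future work

Measured in products with a positive definite Hessian, the adaptivity of CG to a cluster and its outliers survives an arbitrary convex term. One variable metric method attains it without spectral information, and its bound has the optimal worst-case order among deterministic methods. By contrast, the finite termination of CG for two distinct eigenvalues is lost under non-negativity constraints.

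We do not know whether the logarithm in Theorem 13 is necessary for general $f_1$. We have also not bounded the work spent on the proximal subproblems, and we report no numerical experiments. The main practical question is which of these bounds remain valid with inexact subproblems, limited memory, or a single Euclidean proximal step per iteration.
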